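# Distributional Learning of IO Context-Free Tree Grammars with Unbounded Copying

Claude

*Autonomous unpublished manuscript*

## Abstract

Known distributional learners for IO context-free tree grammars either restrict copying or assume that tests with few copies are decisive. We give a learner with polynomial update time that needs no such condition. It rests on the fact that a tree pattern with $m$ variables has a distributionally equivalent representative in a polynomial-size set computed from $m+1$ suitable positive examples. The result extends to tree-generating almost linear second-order abstract categorial grammars.

## 1 Introduction

*Distributional learning* infers a grammar by observing which constituents fit into which contexts. It was developed for context-free grammars (Clark and Eyraud, 2007; Clark, 2010; Yoshinaka, 2011) and carried over to linear context-free tree grammars (Kasprzik and Yoshinaka, 2011) and abstract categorial grammars (ACGs) (Yoshinaka and Kanazawa, 2011). More recent work enriches the descriptions of nonterminals (Kanazawa and Yoshinaka, 2023) and treats graphs of bounded degree (Shoudai et al., 2026).

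A distributional learner splits positive examples into constituents and contexts. A *primal* learner names nonterminals by constituents and tests rules with contexts, and a *dual* learner does the opposite. Copying, which is needed for meaning representations, obstructs both. If a subtree occurs $n$ times in an example, any nonempty subset of those occurrences may be the copies of one argument, so there are exponentially many splits. In IO context-free tree grammars (IO-CFTGs) (Engelfriet and Schmidt, 1977) this affects constituents and contexts alike.

Three remedies have been proposed for tree grammars. Yoshinaka (2012a) extracts only constituents and contexts that make at most $p$ copies. He requires the rules and the sets characterizing nonterminals to obey this bound, and he assumes that the bounded tests suffice to expose wrong rules. These *fiducial* assumptions fail even for some finite languages. Clark et al. (2016) identify two restricted classes of nonlinear tree grammars whose constituents and contexts can all be extracted in polynomial time. Kanazawa and Yoshinaka (2015) learn tree-generating almost linear second-order ACGs whose nonlinearity is bounded on one of the two sides.

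This paper shows that copying need not be restricted on either side. We fix only the rank $r$ of nonterminals, the number $q$ of nonterminal occurrences in a right-hand side, and the number $k$ of constituents or contexts describing a nonterminal. One learner then identifies all such IO-CFTGs from positive data and membership queries, with polynomial update time (Theorem 16). The bound $p$ and both fiducial assumptions disappear from the main results of Yoshinaka (2012a, Propositions 17 and 26). Already for $(q,r,k)=(2,1,2)$ we obtain a language outside all of his classes. We also prove the theorem for tree-generating almost linear second-order ACGs (Theorem 19), a direction that he proposed, with nonlinearity unbounded on both sides.

The idea is to compare several examples instead of splitting each one separately. Suppose that the examples at hand leave a constituent ambiguous and that a canonical guess behaves differently from it. Change the guess into the true constituent, one variable occurrence at a time. Somewhere on the way, a single change affects a tree of the language. That tree is a new positive example, and it removes one of at most $m$ degrees of ambiguity, where $m$ is the number of variables.

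The surrounding learning method follows the papers above. We take the mixing of primal and dual nonterminals from Yoshinaka (2012b), and the weak form of the distributional property from Kanazawa and Yoshinaka (2017).

## 2 Preliminaries

Let $\Sigma$ be a finite ranked alphabet. The size $|t|$ of a tree is its number of nodes, and $\|D\|=\sum_{t\in D}|t|$. An *$m$-term* is a tree over $\Sigma$ and the rank 0 variables $x_1,\dots,x_m$. It is an *$m$-stub* if each $x_i$ occurs in it. We write $s[\vec t\,]$ for the result of substituting $t_i$ for every $x_i$ in $s$.

An *$m$-environment* is a tree $e=s_0[y(t_1,\dots,t_m)]$, where $s_0$ is a 1-stub, $y$ is a special symbol, and the *arguments* $t_i$ are trees over $\Sigma$. We call $m$ the rank of a stub or environment. For an $m$-stub $s$ let $e\odot s=s_0[s[\vec t\,]]$, so that $|e\odot s|\le|e||s|$. We say that $s$ *occurs in* $t$ if $t=e\odot s$ for some $e$. In that case $|s|\le|t|$, and $s[\vec t\,]$ and all the $t_i$ are subtrees of $t$. A stub is *$p$-copying* if no variable occurs more than $p$ times, and $e$ is $p$-copying if $s_0$ is.

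A *body* $\rho$ is a stub over $\Sigma$ and ranked symbols $y_1,\dots,y_n$, each of which occurs exactly once. For stubs $s_i$ of matching ranks, $\rho\langle s_1,\dots,s_n\rangle$ is obtained by replacing each $y_i(\vec u)$ with $s_i[\vec u]$, innermost first. This operation and $\odot$ extend to sets. A body is *pure* if $n\ge1$ and it contains no symbol of $\Sigma$.

An *IO-CFTG* $G$ has finitely many ranked nonterminals, some initial nonterminals of rank 0, and finitely many rules $A\to\rho\langle B_1,\dots,B_n\rangle$ with matching ranks. As in Yoshinaka (2012a), grammars are thus non-deleting. Such a rule combines $B_i$-derivation trees with yields $s_i$ into an $A$-derivation tree with yield $\rho\langle s_1,\dots,s_n\rangle$. The yields of $A$-derivation trees form $\mathcal L(G,A)$, and $\mathcal L(G)$ is the union of these sets over the initial nonterminals. We assume that every nonterminal of a target grammar is used in deriving some tree of its language.

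Let $\mathbb G(q,r)$ be the class of IO-CFTGs with nonterminals of rank at most $r$ and with $n\le q$ in every rule, where $q\ge1$. A grammar is *normal* if each rule has a pure body or is a *stub rule* $A\to s$, that is, has $n=0$.

**Lemma 1.** *For every body $\rho$ of a grammar in $\mathbb G(q,r)$, there are a pure body $\kappa$ and stubs $u_1,\dots,u_h$ of rank at most $q+r$, with $h\le1+qr$, such that $\rho\langle\vec s\,\rangle=\kappa\langle\vec u,\vec s\,\rangle$ for all $\vec s$.*

*Proof.* Cut $\rho$ at the nodes $y_1,\dots,y_n$. This leaves one part at the root and one under each argument place of each $y_i$. A part is a tree over $\Sigma$ some of whose leaves stand for a variable $x_j$ or for the subtree rooted by some $y_i$. Naming these at most $q+r$ distinct items by variables makes the part a stub. To obtain $\kappa$, replace each part by a new symbol applied to its items. Each $y_i$ supplies an item to just one part, so it still occurs once. □

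We call $u_1,\dots,u_h$ the *pieces* of $\rho$. The pieces of an environment $s_0[y(\vec t\,)]$ are $s_0,t_1,\dots,t_m$, and a stub is its own only piece. Put $Q=1+q+qr$ and $R=q+r$. Our learner uses only ranks up to $R$ and the finitely many pure bodies allowed in $\mathbb G(Q,R)$. Polynomials and constants may depend on the fixed parameters.

**Lemma 2.**

1. *As a function of one $s_i$, the tree $e\odot\rho\langle s_1,\dots,s_n\rangle$ has the form $f\odot s_i$ for an environment $f$.*
2. *The value of $e\odot s$, or of $e\odot\kappa\langle s_1,\dots,s_n\rangle$ with $\kappa$ one of the above pure bodies, is computable in time polynomial in the total size of the pieces. As a function of one piece $u$, it has the form $f\odot u$, where $|f|$ is polynomial in the total size of the other pieces.*

*Proof.* Put the symbol $y$ in place of the varying stub and perform the other substitutions. All subtrees rooted by $y$ in the result are copies of one tree that has no $y$ below its root. There is at least one copy, since nothing is deleted. So the result is an environment. In the second claim the evaluation consists of boundedly many substitutions for variables, each of which takes polynomial time. □

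By iterating the first claim, the part of a complete derivation tree surrounding an $A$-derivation subtree acts on the yield of that subtree as an environment. We call it a *derivable environment* of $A$.

**Proposition 3.** *For fixed $q,r$, the uniform membership problem for normal grammars in $\mathbb G(Q,R)$ is solvable in polynomial time.*

*Proof.* We use the tabular method of Yoshinaka (2012a, Proposition 6). For each $A$, collect the tuples $(s[\vec t\,],\vec t\,)$ with $s\in\mathcal L(G,A)$ whose entries are all subtrees of the input. There are polynomially many possible tuples. A stub rule is handled by evaluation. A pure rule is handled by trying all assignments of subtrees to the boundedly many nodes of its body, until no new tuple appears. No tuple is missed, because if the value of a body is a subtree of the input, so is the value at each of its nodes. □

## 3 Learning IO-CFTGs

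We use *identification in the limit from positive data and membership queries*. The learner reads an enumeration $t_1,t_2,\dots$ of a nonempty target language $L_*$, may ask whether any tree is in $L_*$, and outputs a grammar after each example. From some point on it must always output the same grammar, and that grammar must generate $L_*$.

We say that $e$ *accepts* $s$ if $e\odot s\in L_*$. For sets $S$ of $m$-stubs and $E$ of $m$-environments, the polar maps are

$$S^{\rhd}=\{\,e\mid e\odot S\subseteq L_*\,\},\qquad E^{\lhd}=\{\,s\mid E\odot s\subseteq L_*\,\}.$$

They satisfy $S^{\rhd\lhd\rhd}=S^{\rhd}$ and $E^{\lhd\rhd\lhd}=E^{\lhd}$.

### 3.1 Representative stubs

In this subsection $L_*$ may be any set of trees. For $1\le d\le\infty$ and $m$-stubs $s,s'$, write $s\approx_d s'$ if, for every $m$-environment $e$ with $|e|\le d$, the trees $e\odot s$ and $e\odot s'$ are equal or both lie outside $L_*$. This is an equivalence relation. We write $\approx$ for $\approx_\infty$. Thus $\approx$-equivalent stubs are accepted by the same environments and produce the same trees in them.

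An *$m$-table* $T$ is a nonempty finite sequence of rows $(\vec t^{\,j},w^j)$, where $\vec t^{\,j}$ is an $m$-tuple of trees and $w^j$ is a tree. The *column* of an $m$-term $v$ is $\mathrm{col}(v)=(v[\vec t^{\,j}])_j$. We write $v\equiv_T v'$ if $\mathrm{col}(v)=\mathrm{col}(v')$. For any sequence $\mathbf w$ of trees indexed by the rows, define the $m$-term $\mathrm{int}(\mathbf w)$ recursively.

- If all trees in $\mathbf w$ have the same root $g$, of rank $l\ge0$, and $\mathrm{int}$ is defined on the sequences $\mathbf w_1,\dots,\mathbf w_l$ of their first to $l$-th children, then $\mathrm{int}(\mathbf w)=g(\mathrm{int}(\mathbf w_1),\dots,\mathrm{int}(\mathbf w_l))$.
- Otherwise $\mathrm{int}(\mathbf w)=x_i$ for the least $i$ with $\mathrm{col}(x_i)=\mathbf w$. It is undefined if there is no such $i$.

This is a variant of anti-unification (Plotkin, 1970; Reynolds, 1970), and it takes polynomial time. The terms $u_i=\mathrm{int}(\mathrm{col}(x_i))$ are always defined. Let $J(T)=\{\,i\mid u_i=x_i\,\}$. The second part of the next lemma is a form of a fact familiar from program analysis: a system of term equalities among $m$ variables can be weakened only about $m$ times (see Gulwani and Necula, 2004).

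**Lemma 4.**

1. *We have $u_i\equiv_T x_i$, and every variable in $u_i$ has its index in $J(T)$. Every $m$-term $v$ satisfies $\mathrm{int}(\mathrm{col}(v))=v[\vec u]$.*
2. *If $T'$ extends $T$ by a row $(\vec t,w)$ with $u_i[\vec t\,]\ne t_i$ for some $i$, then $J(T)\subsetneq J(T')$.*

*Proof.* By induction, $\mathrm{col}(\mathrm{int}(\mathbf w))=\mathbf w$ whenever $\mathrm{int}(\mathbf w)$ is defined. Hence $u_i\equiv_T x_i$. If the second clause returns $x_h$ on $\mathbf w$, then $\mathbf w=\mathrm{col}(x_h)$, so $h\in J(T)$. The last equation follows by induction on $v$: it holds by definition for variables, and otherwise the first clause applies.

For the second part, note that $i\notin J(T)$ if and only if $x_i\equiv_T v$ for some $v$ that has its root in $\Sigma$ or is a variable of smaller index. For the forward direction take $v=u_i$. For the converse, $u_i=v[\vec u]$ again has its root in $\Sigma$ or is a variable of index less than $i$. Since $\equiv_{T'}$ refines $\equiv_T$, it follows that $J(T)\subseteq J(T')$.

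Suppose that equality holds, and let $u_i'$ be the terms associated with $T'$. They contain only variables indexed in $J(T)$, and $u_i'\equiv_T x_i$. Computing in $T$, we get

$$u_i'=u_i'[\vec u]=\mathrm{int}(\mathrm{col}(u_i'))=\mathrm{int}(\mathrm{col}(x_i))=u_i .$$

Thus $u_i\equiv_{T'}x_i$ for all $i$, contrary to the assumption on the new row. □

Let $D$ be a finite set of trees. A *subtree of $D$* is a subtree of one of its members. A *near-subtree of $D$* is obtained from a subtree of $D$ by replacing what lies at one node with a subtree of $D$. There are at most $\|D\|^3$ near-subtrees, and they include the subtrees.

Define $\mathrm{Pool}^m(D)$ to consist of all $m$-stubs obtainable as follows.

1. Choose an $m$-table with at most $m+1$ rows, in which the $t^j_i$ are subtrees of $D$ and the $w^j$ are near-subtrees of $D$.
2. Compute $\mathrm{int}((w^j)_j)$, if it is defined.
3. Choose $m$ distinct nodes of the result, none below another, and replace the subtree at the $i$-th node by $x_i$.

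The set $\mathrm{Pool}^m(D)$ grows with $D$. For fixed $m$ it is computable in time polynomial in $\|D\|$, without queries. The following is our main lemma.

**Lemma 5.** *Let $1\le d\le\infty$ and let an $m$-stub $s$ occur in $t\in L_*$. There are a set $W\subseteq L_*$ of at most $m+1$ trees, each of size at most $d|t|$, and a stub $\tilde s\in\mathrm{Pool}^m(W)$ such that $\tilde s\approx_d s$ and $\tilde s$ occurs in $t$.*

*Proof.* Write $t=e_0\odot s$ and let $\vec t^{\,0}$ be the arguments of $e_0$. For each $i$, fix a leaf $\nu_i$ of $s$ labeled $x_i$, identifying nodes with their addresses. At stage $j=0,1,\dots$ we maintain a stub $s_j$, a table $T_j$ with $j+1$ rows, and a set $W_j\subseteq L_*$ of at most $j+1$ trees of size at most $d|t|$, such that:

- (a) $s_j\approx_d s$, and $s_j$ has $x_i$ at $\nu_i$ for every $i$;
- (b) the first row of $T_j$ is $(\vec t^{\,0},s[\vec t^{\,0}])$, and $s_j[\vec t\,]=w$ for every row $(\vec t,w)$;
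- (c) the arguments in $T_j$ are subtrees of $W_j$, and the values are near-subtrees of $W_j$;
- (d) $|J(T_j)|\ge j$.

Start with $s_0=s$ and $W_0=\{t\}$, and let $T_0$ consist of the row named in (b).

At stage $j$, let $\vec u$ be the terms associated with $T_j$. By (b) and Lemma 4, applying $\mathrm{int}$ to the values of $T_j$ gives $s_j[\vec u]$. Put $x_i$ back at $\nu_i$ for every $i$, and call the result $v_0$. By (d) we have $j\le m$, so $v_0\in\mathrm{Pool}^m(W_j)$.

Now restore the other variable leaves of $s_j$ one at a time. This gives a sequence $v_0,v_1,\dots,v_h=s_j$ in which each step replaces one occurrence of some $u_i$ by $x_i$. Every $v_l$ has $x_i$ at $\nu_i$ for all $i$, so it is a stub. Also $v_l\equiv_{T_j}s_j$. In particular $e_0\odot v_l=t$, and so $|v_l|\le|t|$.

If $v_0\approx_d s$, we finish with $\tilde s=v_0$ and $W=W_j$. Otherwise there are consecutive members $v,v'$ of the sequence with $v\not\approx_d s$ and $v'\approx_d s$. Say that $v'$ arises from $v$ by replacing $u_i$ with $x_i$ at the node $\mu$. Since $v\not\approx_d v'$, there is an environment $e$ with $|e|\le d$ such that $e\odot v\ne e\odot v'$ and at least one of these two trees is in $L_*$. Add such a tree to $W_j$ to form $W_{j+1}$. Its size is at most $d|t|$. Let $\vec t$ be the arguments of $e$, add the row $(\vec t,v'[\vec t\,])$ to form $T_{j+1}$, and put $s_{j+1}=v'$.

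Conditions (a) and (b) hold by construction. For (c), the arguments $\vec t$ are subtrees of the new example, because both $v$ and $v'$ are stubs. If the new example is $e\odot v'$, then $v'[\vec t\,]$ is a subtree of it. If it is $e\odot v$, then $v'[\vec t\,]$ is obtained from its subtree $v[\vec t\,]$ by putting its subtree $t_i$ at $\mu$. Finally, $e\odot v\ne e\odot v'$ forces $u_i[\vec t\,]\ne t_i$, so Lemma 4 gives (d).

Since $|J(T_j)|\le m$, the construction finishes by stage $m$. □

The number of examples cannot be reduced by any other query-free construction of polynomial size.

**Proposition 6.** *Let $m\ge1$, and let $\Sigma$ contain $a,b$ of rank 0 and $c$ of rank 2. Suppose that $\Pi$ maps each finite tree set $W$ to a set of $m$-stubs of cardinality polynomial in $\|W\|$. Then there are a finite $L_*$ and an $m$-stub $s$ occurring in its trees such that no $\Pi(W)$ with $W\subseteq L_*$ and $|W|\le m$ contains a stub $\tilde s\approx s$.*

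*Proof.* Fix a binary shape with $n$ leaves and inner label $c$. Labeling the leaves by $a,x_1,\dots,x_m,b$ gives at least $(m+2)^{n-m}$ stubs. For $0\le j\le m$, let $\vec t^{\,j}$ consist of $j$ copies of $a$ followed by $m-j$ copies of $b$. To each of the stubs $s$ assign the language $\{s[\vec t^{\,0}],\dots,s[\vec t^{\,m}]\}$. For that language, $\tilde s\approx s$ implies $\tilde s[\vec t^{\,j}]=s[\vec t^{\,j}]$ for all $j$. Since the $m+2$ labels have different columns, it implies $\tilde s=s$.

If one index $j$ is omitted, two labels agree on all the remaining tuples. So all these languages together have at most $(m+1)2^m(m+1)^n$ subsets of cardinality at most $m$, each of size $O(n)$. For large $n$, their images under $\Pi$ cannot cover $(m+2)^{n-m}$ stubs. □

### 3.2 Distributional property

Fix $k\ge1$. A *description* $X$ of rank $m$ is a nonempty set of at most $k$ $m$-stubs (a *primal* description) or of at most $k$ $m$-environments (a *dual* description). Define

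$$(\mathrm{in}(X),\mathrm{out}(X))=\begin{cases}(X,X^{\rhd})&\text{if $X$ is primal,}\\(X^{\lhd},X)&\text{if $X$ is dual.}\end{cases}$$

The set described by $X$ is $\overline X=\mathrm{out}(X)^{\lhd}=\mathrm{in}(X)^{\rhd\lhd}$. A rule $X_0\to\rho\langle X_1,\dots,X_n\rangle$ over descriptions is *correct* if $\rho\langle\overline{X_1},\dots,\overline{X_n}\rangle\subseteq\overline{X_0}$.

**Definition 7.** A grammar $G$ with $\mathcal L(G)=L_*$ has the *$k$-finite distributional property* ($k$-FDP) if each nonterminal $A$ can be given a description $X_A$ of its rank so that every rule becomes correct and $\overline{X_A}\subseteq L_*$ for every initial $A$. Our learning target is

$$\mathbb K(q,r,k)=\{\,G\in\mathbb G(q,r)\mid G\text{ has the $k$-FDP}\,\}.$$

**Lemma 8.** *If $e\odot\rho\langle S_1,\dots,S_n\rangle\subseteq L_*$, then $e\odot\rho\langle S_1^{\rhd\lhd},\dots,S_n^{\rhd\lhd}\rangle\subseteq L_*$.*

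*Proof.* Fix elements of all the sets but $S_i$. The environment given by Lemma 2 lies in $S_i^{\rhd}$, so it accepts all of $S_i^{\rhd\lhd}$. Enlarge the sets in this way one after another. □

It follows that a rule $X_0\to\rho\langle X_1,\dots,X_n\rangle$ is incorrect exactly when it has a *counterexample*, that is, a tuple $(e,s_1,\dots,s_n)$ with

$$e\in\mathrm{out}(X_0),\qquad s_i\in\mathrm{in}(X_i),\qquad e\odot\rho\langle s_1,\dots,s_n\rangle\notin L_* .$$

Say that $X_A$ *characterizes* $A$ if $\overline{X_A}=\mathcal L(G,A)^{\rhd\lhd}$. If every nonterminal has a characterizing description, then $G$ has the $k$-FDP. Indeed, the rules are correct by Lemma 8, and $y\in\mathcal L(G,A)^{\rhd}$ for initial $A$.

**Lemma 9.** *Every $G\in\mathbb K(q,r,k)$ has an equivalent normal grammar in $\mathbb K(Q,R,k)$, with at most a constant times as many rules, in which the left-hand side of each stub rule $A\to u$ has the description $\{u\}$.*

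*Proof.* For each piece $u$ of a body, add a nonterminal $N_u$ with the rule $N_u\to u$ and the description $\{u\}$. Using Lemma 1, replace each original rule $A\to\rho\langle\vec B\rangle$ by $A\to\kappa\langle N_{u_1},\dots,N_{u_h},\vec B\rangle$. The new rules are correct by Lemma 8. □

**Example 10.** Let $a,b,c$ have ranks $0,1,2$, and consider the grammar

$$I\to C(A),\qquad A\to a\mid b(A),\qquad C(x_1)\to x_1\mid c(x_1,C(x_1))\mid c(a,C(x_1))$$

with initial symbol $I$. The nonterminal $C$ generates the combs $c(v_1,c(v_2,\dots c(v_n,x_1)\dots))$ with $v_i\in\{a,x_1\}$. The sets $\{y\}$ and $\{b(y)\}$ characterize $I$ and $A$. For $j\ge1$, the environment $e_j=c(b^j(a),y(b^j(a)))$ accepts exactly those stubs that are combs with teeth in $\{a,x_1,b^j(a)\}$ and end in $x_1$ or $b^j(a)$. Hence $\{e_1,e_2\}$ characterizes $C$, and the grammar is in $\mathbb K(2,1,2)$.

The single comb with $n+1$ leaves labeled $a$ contains $2^n$ stubs generated by $C$ and $2^n$ derivable environments of $A$. So copying is unbounded on both sides, and neither side can be listed in polynomial time.

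We next compare our class with those of Yoshinaka (2012a). Let $p\ge1$. His class $\mathbb P(p,q,r,k)$ consists of the grammars in $\mathbb G(q,r)$ satisfying three conditions.

- All bodies are $p$-copying.
- Every nonterminal is characterized by at most $k$ stubs, all $p$-copying.
- For every set $S$ of at most $k$ $p$-copying stubs of one rank $m\le r$, the $p$-copying members of $S^{\rhd}$ have the same polar as $S^{\rhd}$ itself. This is the fiducial condition.

His class $\mathbb D(p,q,r,k)$ exchanges stubs and environments in the last two conditions. An empty characterizing set can be replaced by a singleton: take any member of $\mathcal L(G,A)$ in the primal case, and any derivable environment of $A$ in the dual case. Thus $\mathbb K(q,r,k)$ includes both classes for every $p$. The next proposition shows that it adds new languages.

**Proposition 11.** *Some grammar in $\mathbb K(2,1,2)$ is equivalent to no grammar in any $\mathbb P(p,q,r,k)$ or $\mathbb D(p,q,r,k)$.*

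*Proof.* Let $\beta_0=x_1$ and $\beta_{h+1}=c(\beta_h,\beta_h)$. The language $L_*=\{\,\beta_h[b^j(a)]\mid j\le h\,\}$ is generated by

$$I\to C(a),\qquad C(x_1)\to x_1\mid B(C(x_1))\mid B(C(b(x_1))),\qquad B(x_1)\to c(x_1,x_1).$$

All maximal $b$-chains in a tree of $L_*$ have the same length. So if $s$ is a 1-stub and both $s[b^n(a)]$ and $s[b^{n+1}(a)]$ are subtrees of members of $L_*$, then $s$ has the form $\beta_h[b^j(x_1)]$. It follows that $\{y(a),\,c(y(b(a)),y(b(a)))\}$ characterizes $C$. The sets $\{y\}$ and $\{c(x_1,x_1)\}$ characterize $I$ and $B$. We now exclude the earlier classes in three cases.

*The case $k\ge2$, with $r\ge1$ for $\mathbb D$.* Choose $n$ with $2^n\ge p$. Put $S=\{b^n(a),b^{n+1}(a)\}$ and $E=\{\,y(t)\mid t\in S\,\}$. Then

$$E^{\lhd}=\{\,\beta_h[b^j(x_1)]\mid h\ge j+n+1\,\},\qquad S^{\rhd}=\{\,s[y]\mid s\in E^{\lhd}\,\}.$$

Neither set has a $p$-copying member. The fiducial conditions would therefore put every tree in $S^{\rhd\lhd}$ and every 1-environment in $E^{\lhd\rhd}$, respectively. Both are impossible, since $\beta_{n+1}[b^{n+2}(a)]\notin L_*$.

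*The class $\mathbb P$ with $k=1$.* If $\{t\}$ characterizes an initial nonterminal, then $t\in L_*$. The environment $c(y,t)$ accepts $t$ and nothing else, so that nonterminal generates only $t$. The language would be finite.

*The class $\mathbb D$ with $k=1$ or $r=0$.* Suppose that $x_i$ occurs at least twice in a rule for $A$. Then $k=1$. Let $\vec t$ be the arguments of the environment $e$ characterizing $A$, and let $\vec u$ be those of any derivable environment $f$ of $A$. Take a stub $s$ derived with this rule at the top, and obtain a stub $s'$ by replacing one occurrence of $x_i$ with $t_i$. Since $e\odot s'=e\odot s$, we have $s'\in\mathcal L(G,A)^{\rhd\lhd}$. So $f$ accepts both $s$ and $s'$. The changed leaf lies below a $c$-node whose other child is unchanged, and in $L_*$ the children of a $c$-node are equal. Hence $u_i=t_i$. In other words, every copied argument is a fixed tree.

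Let $|\cdot|_c$ count occurrences of $c$. Give a rule with body $\rho$ the weight $|\rho|_c+\sum_i(n_i-1)|t_i|_c$, where $x_i$ occurs $n_i$ times in $\rho$. Consider a subtree of a complete derivation, with yield $s$ and with arguments $\vec u$ in its derivable environment. By induction, $|s[\vec u]|_c-\sum_i|u_i|_c$ is the total weight of the rule applications in that subtree. The vectors counting rule applications in complete derivations form a semilinear set (Parikh, 1966). So $\{\,|t|_c\mid t\in L_*\,\}$ is ultimately periodic. But this set is $\{\,2^h-1\mid h\ge0\,\}$. □

### 3.3 Learner

Let $\mathcal S(D)=\bigcup_{m\le R}\mathrm{Pool}^m(D)$, and let $\mathcal E(D)$ be the set of environments of rank at most $R$ with all pieces in $\mathcal S(D)$. For nonempty $D$, tables with one row show that $D\subseteq\mathcal S(D)$ and $x_1\in\mathcal S(D)$, so $y\in\mathcal E(D)$.

For finite sets $\varnothing\ne H\subseteq D\subseteq L_*$ we define a normal grammar $\mathcal G(H,D)$. Its nonterminals are the descriptions included in $\mathcal S(H)$ or in $\mathcal E(H)$, and its only initial symbol is $\{y\}$. The *candidates over $H$* are the following rules over these nonterminals, with matching ranks:

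- the stub rules $X\to s$ with $s\in\mathcal S(H)$;
- the rules $X_0\to\kappa\langle X_1,\dots,X_n\rangle$ with $\kappa$ pure and $n\le Q$.

A candidate is *refuted by $D$* if it has a counterexample in $\mathcal E(D)\times\mathcal S(D)^n$. The rules of $\mathcal G(H,D)$ are the candidates not refuted by $D$. A correct candidate is never refuted, and a refuted one stays refuted when $D$ grows.

**Algorithm 1**

> **Data:** trees $t_1,t_2,\dots\in L_*$, with $D_n=\{t_1,\dots,t_n\}$
> **Result:** IO-CFTGs $G_1,G_2,\dots$
> let $j:=1$;
> **for** $n=1,2,\dots$ **do**
>   **while** $D_n\not\subseteq\mathcal L(\mathcal G(D_j,D_n))$ **do** let $j:=j+1$;
>   output $\mathcal G(D_j,D_n)$ as $G_n$;
> **end for**

**Lemma 12.** *Algorithm 1 computes $G_n$ in time polynomial in $|t_1|+\dots+|t_n|$.*

*Proof.* The pools are computable in polynomial time. There are polynomially many candidates and polynomially many tuples to try for each. Checking a tuple takes at most $k(Q+1)+1$ membership queries, which can be formed in polynomial time by Lemma 2. Proposition 3 handles the loop test. The loop stops with $j\le n$, since $\mathcal G(D_n,D_n)$ has the correct rule $\{y\}\to t$ for each $t\in D_n$. □

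**Lemma 13.** *If all rules of $\hat G=\mathcal G(H,D)$ are correct, then $\mathcal L(\hat G)\subseteq L_*$.*

*Proof.* Induction on derivations gives $\mathcal L(\hat G,X)\subseteq\overline X$, and $\overline{\{y\}}=L_*$. □

The next lemma takes the place of the fiducial assumptions. The size of a counterexample is the total size of its pieces.

**Lemma 14.** *If a candidate over $H$ has a counterexample of size $\ell$, then it is refuted by $H\cup W$ for some $W\subseteq L_*$ consisting of $O(1)$ trees of size polynomial in $\ell+\|H\|$.*

*Proof.* Let $(e,s_1,\dots,s_n)$ be a counterexample of size $\ell$ to $X_0\to\rho\langle X_1,\dots,X_n\rangle$. Call $e$ *free* if $X_0$ is primal, and call $s_i$ free if $X_i$ is dual. The other components already belong to $\mathcal E(H)$ or $\mathcal S(H)$. With those fixed, being a counterexample amounts to the following conditions:

- $e\odot s\in L_*$ for all $s\in X_0$, if $e$ is free;
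- $f\odot s_i\in L_*$ for all $f\in X_i$, if $s_i$ is free;
- $e\odot\rho\langle s_1,\dots,s_n\rangle\notin L_*$.

Descriptions are nonempty. By Lemma 2, every piece of a free component therefore occurs in a tree of $L_*$ of size at most some $z$ polynomial in $\ell+\|H\|$. Take $z$ large enough to bound every piece in these conditions as well. Let $d$, polynomial in $z$, bound the size of the environments in the second part of Lemma 2 whenever all pieces have size at most $z$.

Apply Lemma 5 with this $d$ to each piece of each free component, and let $W$ be the union of the resulting sets. It consists of $O(1)$ trees of size at most $dz$. Replace these pieces by their representatives one at a time. The representatives also have size at most $z$. So at each step, each affected condition concerns a tree $f\odot u$, where $u$ is the piece being replaced and $|f|\le d$. Its truth value does not change. We end with a counterexample in $\mathcal E(H\cup W)\times\mathcal S(H\cup W)^n$. □

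Now let $G_*\in\mathbb K(q,r,k)$ generate $L_*$ and have $g$ rules. Let $G'$ be its normal form from Lemma 9, with descriptions $X_A$. Correctness of the rules implies that $\mathcal L(G',A)\subseteq\overline{X_A}$. Together with the condition on initial symbols, it also implies that each derivable environment of $A$ accepts all of $\overline{X_A}$. Thus every environment in $X_A$ accepts some stub, and every stub in $X_A$ is accepted by some environment. We may therefore define two size parameters of the target.

- $\tau$ is the least number such that every piece of every member of every $X_A$ occurs in a tree of $L_*$ of size at most $\tau$.
- $\delta\ge1$ is the least number such that $\approx_\delta$ and $\approx$ agree on the finitely many stubs occurring in trees of $L_*$ of size at most $\tau$.

**Lemma 15.** *There is a set $D_*\subseteq L_*$ of $O(g)$ trees, each of size at most $\tau\delta$, such that $L_*\subseteq\mathcal L(\mathcal G(H,D))$ whenever $D_*\subseteq H\subseteq D$.*

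*Proof.* Apply Lemma 5 with $d=\delta$ to each piece $u$ of each member of each $X_A$, starting from a tree of size at most $\tau$. The representative $\tilde u$ occurs in the same tree, so $\tilde u\approx u$. Let $D_*$ be the union of the resulting sets.

Replace every piece in $X_A$ by its representative, obtaining a nonterminal $\tilde X_A$ of $\mathcal G(H,D)$. By Lemma 2, no replacement changes the polar of the stub or environment concerned. Hence $\tilde X_A$ and $X_A$ describe the same set. The following candidates are therefore correct, and so belong to $\mathcal G(H,D)$:

- the pure rules of $G'$, with each $A$ renamed $\tilde X_A$;
- the rule $\{\tilde u\}\to\tilde u$ for each stub rule $A\to u$ of $G'$;
- the chain rule $\{y\}\to\tilde X_A$ for each initial $A$.

Take a derivation of $t\in L_*$ in $G'$ and replace the stubs $u$ at its leaves by $\tilde u$, one leaf at a time. Before a step the yield is $t=f\odot u$ for some environment $f$, and afterwards it is $f\odot\tilde u$. Since $t\in L_*$ and $u\approx\tilde u$, the yield is still $t$. After renaming the nonterminals and adding a chain rule, we have a derivation of $t$ in $\mathcal G(H,D)$. □

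**Theorem 16.** *For fixed $q,r,k$, Algorithm 1 identifies $\mathbb K(q,r,k)$ in the limit from positive data and membership queries, with polynomial update time. Moreover, suppose that $D_*\subseteq D_{n_0}$ for the set $D_*$ of Lemma 15. Then:*

1. *the total number of changes of conjecture is polynomial in $\|D_{n_0}\|$;*
2. *there is a set $W\subseteq L_*$, of cardinality polynomial in $\|D_{n_0}\|$, such that $G_n$ is correct and final whenever $n\ge n_0$ and $W\subseteq D_n$.*

*Proof.* The time bound is Lemma 12. Every enumeration of $L_*$ has such an $n_0$, and by Lemma 15 the index $j$ never exceeds $n_0$. All candidates ever considered are thus among the polynomially many candidates over $D_{n_0}$. The conjecture changes only when the set $D_j$ grows or a candidate is refuted for the first time. This proves the first claim.

For each incorrect candidate over $D_{n_0}$, put into $W$ the trees given by Lemma 14. For each distinct set $D_j$ with $j\le n_0$ whose correct candidates fail to generate $L_*$, add one tree of $L_*$ that they miss. Now let $n\ge n_0$ and $W\subseteq D_n$. For every $j\le n_0$, the rules of $\mathcal G(D_j,D_n)$ are exactly the correct candidates over $D_j$. By Lemma 13 and the choice of $W$, this grammar generates all of $D_n$ if and only if its language is $L_*$. So $G_n$ generates $L_*$, and neither $j$ nor the rules change again. □

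Polynomial update time alone can be obtained by postponing work (Pitt, 1989), so the bounds on the data matter. Lemma 15 bounds the number and size of the examples that supply the target's rules. Lemma 14 removes a wrong rule using examples only polynomially larger than its smallest counterexample and the sample it came from, however much that counterexample copies.

If the bodies and descriptions of the target are $p$-copying for a fixed $p$, the parameter $\delta$ can be avoided. Add to the pools all $p$-copying stubs occurring in the data, which can be listed in polynomial time (Yoshinaka, 2012a, Lemma 2). Each piece in Lemma 15 is then its own representative, and the bound $\tau\delta$ becomes $\tau$. No fiducial assumption is needed in this case either.

## 4 Learning almost linear ACGs

Types are built from one atom $o$, and $|\alpha|$ is the number of occurrences of $o$ in $\alpha$. Types other than $o$ are *higher*. A symbol of rank $m$ is a constant of type $o^m\to o$. A simply typed $\lambda$-term is *almost linear* if it has no vacuous abstraction and no variable of higher type occurs twice. We name bound variables apart and identify $\beta\eta$-equal terms. Closed terms of type $o$ are then trees, and an $m$-stub $s$ is the term $\lambda x_1\dots x_m.s$.

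A *tree-generating almost linear second-order ACG* is defined like an IO-CFTG, with these changes.

- A nonterminal $A$ has a type $\alpha_A$ instead of a rank. Initial nonterminals have type $o$.
- The body of a rule $A\to\rho\langle B_1,\dots,B_n\rangle$ is a closed almost linear term of type $\alpha_{B_1}\to\dots\to\alpha_{B_n}\to\alpha_A$.
- *Constituents* and *environments* for $\alpha$ are closed almost linear terms of types $\alpha$ and $\alpha\to o$, respectively. Both $\odot$ and $\rho\langle\cdots\rangle$ are application.

Polar maps, descriptions and the $k$-FDP are defined as before, with constituents in place of stubs. Let $\mathbb A(q,r,k)$ consist of the grammars with the $k$-FDP in which $n\le q$ for every rule and $|\alpha_A|\le r$ for every $A$.

We need counterparts of the three facts in Section 2. The first separates a term into a constant-free part and stubs, in the spirit of Kanazawa and Yoshinaka (2015). We prove the form that we use.

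**Lemma 17.** *For each type $\alpha$ there is a finite set of constant-free closed almost linear terms, called templates, such that every closed almost linear term of type $\alpha$ equals $\kappa\,u_1\cdots u_h$ for a template $\kappa$ and stubs $u_i$. Both $h$ and the ranks of the $u_i$ are at most $|\alpha|$.*

*Proof.* Write $\mathsf{let}\ z=N\ \mathsf{in}\ P$ for $(\lambda z.P)N$, where $z$ has type $o$. A *block* is a term of type $o$ of the form

$$\mathsf{let}\ z_1=v_1\vec N_1\ \mathsf{in}\ \cdots\ \mathsf{let}\ z_l=v_l\vec N_l\ \mathsf{in}\ u\qquad(l\ge0).$$

Here the $v_i$ are variables of higher type, each member of $\vec N_i$ is a block under zero or more abstractions, and the *tail* $u$ is a tree over $\Sigma$ and variables of type $o$.

We claim that every almost linear term $P$ of type $o$ equals an almost linear block with the same free variables. Since $\eta$-expansion preserves almost linearity, we may take $P$ to be $\eta$-long. We use induction on its size.

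- A variable is a block.
- If $P=f\,P_1\cdots P_m$ with $f\in\Sigma$, convert the $P_i$, concatenate their prefixes of lets, and apply $f$ to their tails.
- If $P=v\vec N$ with $v$ of higher type, convert the arguments under their abstractions to get $\vec N'$, and take $\mathsf{let}\ z=v\vec N'\ \mathsf{in}\ z$.
- Let $P=(\lambda v_1\dots v_l.P_0)N_1\cdots N_l$. If some $v_i$ has higher type, substitute $N_i$ for its only occurrence and remove that abstraction and argument. The result is smaller, $\eta$-long and almost linear. Otherwise convert $P_0$ and the $N_i$. Substitute the tail of $N_i$ for $v_i$ in the block for $P_0$, and put the prefixes of the $N_i$ in front. This duplicates only variables of type $o$, and loses none because every $v_i$ occurs.

A closed almost linear term of type $\alpha$ thus equals $\lambda\vec v.P$ for a block $P$. View a type $\alpha_1\to\dots\to\alpha_l\to o$ as a node with children $\alpha_1,\dots,\alpha_l$, so that $\alpha$ has $|\alpha|$ nodes. Assign $P$ to the root, the variables $\vec v$ to its children, the blocks in the arguments of each variable to the children of its node, and so on. This assignment is injective, because a variable of higher type occurs only once. Each let belongs to its own variable of higher type. So there are at most $|\alpha|$ blocks, at most $|\alpha|$ lets, and at most $|\alpha|$ variables of type $o$.

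Regard each tail as a stub in the variables occurring in it, and replace it by a fresh variable applied to those variables. Abstracting the fresh variables gives a template of size bounded in terms of $\alpha$. □

We represent constituents, environments and bodies by a template and stubs, and again call the stubs their pieces. Put $R=(q+1)r+1$. The learner uses nonterminal types of size at most $R$. Its pure bodies are the templates for types of size at most $(q+1)r$, read as bodies in every way their types allow. There are finitely many. We include the identity on $o^m\to o$ among the templates for that type, so that a stub remains its own only piece and chain rules on type $o$ are available. Normal grammars have only these pure bodies and stub rules.

The next proof uses the idea of parsing by typing from Kanazawa (2007).

**Lemma 18.** *Lemma 2 and Proposition 3 hold in this setting. In the second part of Lemma 2, $f$ is an $m$-environment in the sense of Section 2.*

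*Proof.* For the first part of Lemma 2, take $f=\lambda v.e(\rho\,s_1\cdots v\cdots s_n)$.

For the second part, replace all pieces by distinct free variables. This gives one of finitely many terms of type $o$. Its normal form is a tree over those variables, since their types have the form $o^m\to o$. The value is therefore computed by boundedly many substitutions, in polynomial time. Leaving one piece as a variable $y$ likewise gives a tree of polynomial size. If $y$ has rank 0, this tree contains $y$ and is a 0-environment. Otherwise $y$ is the only variable of higher type in the block form, which is thus $\mathsf{let}\ z=y\,t_1\cdots t_m\ \mathsf{in}\ u$ with $z$ occurring in $u$. So the tree is an $m$-environment.

For membership, let $U$ be the set of subtrees of the input. A *refinement* of a type replaces each occurrence of $o$ by an element of $U$. Assign refinements to terms by the usual rules of simple typing. Each occurrence of a constant $g$ may take any type $u_1\to\dots\to u_m\to g(u_1,\dots,u_m)$ whose result is in $U$. A tree then has a type only if it is in $U$, and that type is the tree itself.

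We claim that a closed almost linear term $M$ of type $o$ has the refinement $u\in U$ if and only if its normal form is $u$. One direction is subject reduction. For the other, use induction on the number of abstractions and then on size. If $M$ is headed by a constant, apply the induction hypothesis to its arguments. Otherwise $M=(\lambda v.P)N\vec N$.

If $v$ has higher type, the term $P[N/v]\vec N$ has fewer abstractions, so it has the type $u$. Give $v$ the type of the one substituted copy of $N$. If $v$ has type $o$, let $u'$ be the normal form of the closed term $N$. The term $P[u'/v]\vec N$ has the type $u$ by induction. It contains $u'$, so $u'\in U$ and all substituted copies have the type $u'$. By induction $N$ has the type $u'$ too, and we give that type to $v$. This proves the claim.

It remains to compute, bottom-up, the refinements of the unreduced terms derived from each nonterminal. There are at most $|U|^R$ for each. Those contributed by a stub rule are found by evaluation. Those contributed by a pure rule are found by trying the polynomially many refined typings of its body. Accept if an initial nonterminal receives the input tree as a type. □

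Let $\mathcal S(D)$ and $\mathcal E(D)$ now consist of the constituents and environments, for types of size at most $R$, obtained by filling templates with stubs from the sets $\mathrm{Pool}^m(D)$. The ranks needed are at most $R+1$. Define $\mathcal G(H,D)$ and Algorithm 1 as before, taking the right-hand sides of stub rules from the pools of $H$.

**Theorem 19.** *For fixed $q,r,k$, this algorithm identifies $\mathbb A(q,r,k)$ in the limit from positive data and membership queries, with polynomial update time. The bounds of Lemmas 14 and 15 and of Theorem 16 hold for it.*

*Proof.* A body of the target has a type of size at most $(q+1)r$. Lemma 17 writes it as a pure body applied to boundedly many stubs, whose types have size at most $R$. This replaces Lemma 1. Lemma 18 replaces Lemma 2 and Proposition 3. Lemmas 8 and 9 then follow with the same proofs, where $Q$ is now the largest number of arguments of a pure body.

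There are finitely many types and templates, and each constituent or environment has boundedly many pieces. So $\mathcal S(D)$ and $\mathcal E(D)$ are computable in polynomial time, and Lemmas 12 and 13 carry over.

The proofs of Lemmas 14 and 15 change one piece at a time and leave its template fixed. By Lemma 18, what surrounds that piece is an ordinary $m$-environment, of polynomial size where a size bound is used. Lemma 5 holds for an arbitrary tree language, so both proofs apply unchanged. The proof of Theorem 16 uses only Lemmas 12 to 15. □

## 4 Discussion

A tree may contain exponentially many constituents and contexts, but a learner needs only one representative for each distributional class that it uses. Lemma 5 supplies such a representative from a bounded number of examples, for every tree language. The remaining parameters $q,r,k$ are those already present in the learning of linear tree grammars.

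The degrees of our polynomials depend on these parameters, and we have not tried to minimize them. We do not bound $\tau$, $\delta$ or the size of a smallest counterexample in terms of the grammar size. Our polar maps range over all constituents and environments, as in Yoshinaka (2012a), and we make no claim about distributional properties defined relative to a restricted family of them.

Two extensions remain open. Constants that bind variables, such as quantifiers, are not covered by Lemma 17 and would be needed for full Montague semantics. A string version of Lemma 5 would bear on the primal learning of parallel multiple context-free grammars, for which Clark and Yoshinaka (2014) give a dual learner. Our bound on the number of stages relies on the unique decomposition of trees, so strings would need a different argument.
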